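# Diffusion-based Denoising Need Not Merge the Modes: Sharp Error Bounds for Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanilla score matching estimates mixture weights poorly when the components are far apart. For two Gaussians at distance $2\Delta$, Lütke Schwienhorst, Klein and Lederer showed that the diffusion-based denoising score matching estimator (DDSME) has a separation-free $n^{-1/2}$ error bound for sufficiently large $n$, provided that its time horizon satisfies $T\geqslant2\log\Delta$. We prove upper and lower bounds for any fixed number of components, every sample size and every horizon. They agree up to constants outside a critical window, and up to a factor $\sqrt{\log n}$ inside it. A separation-free $n^{-1/2}$ bound holds if and only if $T\geqslant\frac12\log\Delta-O(1)$, where $2\Delta$ is now the longest edge in a minimum spanning tree of the means. At this horizon the noised modes are still far apart. The estimator breaks down when $e^{-2T}\Delta$ passes $\sqrt{2\log n}$. For vanilla score matching we obtain the exact order of the error at every sample size.

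## 1 Introduction

Score matching (Hyvärinen, 2005) fits a model through the gradient of its log-density, so it never needs a normalizing constant. This gradient carries little information about the relative mass of distant modes (Wenliang and Kanagawa, 2020). Accordingly, the score matching estimator (SME) can be far less efficient than maximum likelihood when the distribution has a small isoperimetric constant (Koehler et al., 2023).

Diffusion models integrate the denoising loss of Vincent (2011) along an Ornstein–Uhlenbeck process up to a horizon $T$. Minimizing this loss over a parametric family defines the DDSME (Shah et al., 2023). Chewi et al. (2025) proved that it is asymptotically efficient in regular models if $T-\frac12\log n\to\infty$.

Lütke Schwienhorst, Klein and Lederer (2026), henceforth LKL, made the role of multimodality explicit. They estimate the weight in a mixture of two unit-covariance Gaussians whose known means are $2\Delta$ apart. Their Theorem 3.22 and Corollary 3.23 give

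$$\mathbb P\Big(|\hat\theta_{\rm DDSM}-\theta^0|\leqslant\frac{C}{\delta\sqrt n}\Big)\geqslant1-2\delta\qquad\text{if }T\geqslant2\log\Delta\text{ and }n\geqslant n_\delta,\tag{1.1}$$

where $C$ does not depend on $\Delta\geqslant1+\nu$, for fixed $\nu>0$. The threshold $n_\delta$ is not quantified and may depend on $\Delta$. For $\Delta>1$, their curvature bound is positive only when $T>\log\Delta$, that is, once the noise has merged the modes. For the SME they give a lower bound on the asymptotic variance (Proposition 3.9) and an error bound containing an unspecified function of $\Delta$ (Theorem 3.20). Two questions remain.

**Question 1:** How large are the errors of the two estimators for given $n$, $\Delta$ and $T$, and what replaces $\Delta$ when there are more than two components?

**Question 2:** Must the noise merge the modes for the DDSME to succeed?

**Our contributions.** We treat $K\geqslant2$ components in any dimension.

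1. We bound the error from above and below for all $n$ and $T$ (Theorems 3.7 and 3.8). The best constant in an $n^{-1/2}$ bound has order $\sqrt{V(\Delta,T)}$, where
$$V(\Delta,T):=\frac{1+\Delta}{1+\Delta\sqrt{1-e^{-2T}}}\exp\Big(\frac{\Delta^2e^{-4T}}{1+e^{-2T}}\Big).\tag{1.2}$$
2. The mean error of the SME has order $1\wedge(\Delta e^{\Delta^2/2}/n)^{1/2}$ for every $n$ (Corollary 3.10).
3. The bound (1.1) holds for all $n\geqslant1$ and $T\geqslant\frac12\log\Delta$, with $\sqrt\delta$ in place of $\delta$ in the denominator. This horizon is optimal up to an additive constant (Corollary 3.11), so the answer to Question 2 is no.
4. We locate the threshold for consistency (Corollary 3.12). For two distant components and $T=\frac12\log\Delta+s$, the limiting efficiency is exactly $\exp(-e^{-4s})$ (Proposition 3.13).

**Further related work.** Dennehy et al. (2026) bound the curvature of the population loss for two Gaussians from below. Their bound is exponentially small unless the components overlap at the terminal time. Luo and Hashemi (2026) prove efficiency in mixed linear regression, at fixed parameters, when $T\to\infty$ at any rate. Qin and Risteski (2024) obtain polynomial asymptotic variance bounds for an annealed loss when the weights are known and the means are not. Miyatake (2026) studies how exact averaging over the noise reduces variance in polynomial score models. These results give neither a necessary horizon nor a finite-sample lower bound for the DDSME.

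We use several existing ideas. Equation (2.4) is the derivative of the likelihood identity in Chewi et al. (2025, Lemma 1), which they trace to earlier work. Luo and Hashemi also use it in differentiated form. The resulting estimating equation resembles the acceptance ratio method of Bennett (1976). Its terms behave like importance weights. Our truncation, and the three regimes it produces, follow the pattern known for importance sampling (Chatterjee and Diaconis, 2018) and for sums of random exponentials (Ben Arous et al., 2005).

**Organization of the paper.** Section 2 sets up the model and the estimators. Section 3 contains the main results, and Section 4 discusses their limits. The lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We write $\varphi$ and $\phi$ for the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$, and $G$ and $Z$ for variables with these densities. The distribution function of $G$ is $\Phi$, and $\bar\Phi:=1-\Phi$. We freely use the standard bounds

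$$1+x\lesssim\frac{\varphi(x)}{\bar\Phi(x)}\leqslant1+x,\qquad\bar\Phi(x+s)\leqslant\bar\Phi(x)e^{-xs-s^2/2}\qquad(x,s\geqslant0).$$

We also use the Paley–Zygmund inequality $\mathbb P(Y\geqslant\mathbb EY/2)\geqslant(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\geqslant0$. The norm $\|\cdot\|$ is Euclidean. All constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the numbers $\eta$ and $\nu$ of Section 3.1. Subscripts indicate any further dependence.

### 2.2 Statistical model

For known $\mu_1,\dots,\mu_K\in\mathbb R^d$, let $f_\theta:=\sum_k\theta_k\phi(\cdot-\mu_k)$. We write the i.i.d. observations as $X_i=\mu_{J_i}+\xi_i$, with unobserved labels $J_i$ and independent standard Gaussian $\xi_i$. Put $D_{kl}:=\|\mu_k-\mu_l\|/2$, and let $e_{kl}$ be the unit vector pointing from $\mu_l$ to $\mu_k$. The *bottleneck separation* is

$$\Delta:=\max_{\emptyset\neq S\subsetneq\{1,\dots,K\}}\ \min_{k\in S,\,l\notin S}D_{kl}.\tag{2.1}$$

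Thus $2\Delta$ is the longest edge of a minimum spanning tree of the means. For $K=2$ this is the model of LKL, with the same $\Delta$.

### 2.3 Estimators

Let $m_t:=e^{-t}$ and $\sigma_t:=(1-e^{-2t})^{1/2}$, and define $Q_th(x):=\mathbb Eh(m_tx+\sigma_tZ)$. The noised density is $f_{\theta,t}=\sum_k\theta_k\phi(\cdot-\mu_{k,t})$ with $\mu_{k,t}:=m_t\mu_k$. Its score matching contrast is

$$\ell_{\theta,t}:=\|\nabla\log f_{\theta,t}\|^2+2\operatorname{div}\nabla\log f_{\theta,t}.$$

**Definition 2.1 (SME and DDSME).** For $T\geqslant0$, let $\hat\theta_T$ be any measurable minimizer over the parameter space $\Theta$ of

$$\theta\mapsto\frac1n\sum_{i=1}^n\frac1T\int_0^TQ_t\ell_{\theta,t}(X_i)\,dt.$$

For $T=0$, a time average always means the value at $t=0$.

The estimator $\hat\theta_0$ is the SME. For $T>0$, Gaussian integration by parts shows that $\hat\theta_T$ is the DDSME of LKL. After a rotation, all means lie in the span of the first $d\wedge K$ coordinates. The other coordinates add a term free of $\theta$ to the loss, so we assume $d\leqslant K$ from now on.

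**Estimating equations.** The contrast is defined for all $\theta\in(0,\infty)^K$. Introduce the posterior weights $w_{k,t}:=\theta_k\phi(\cdot-\mu_{k,t})/f_{\theta,t}$ and the posterior mean $\bar\mu_t:=\sum_jw_{j,t}\mu_{j,t}$. The derivative of $\log f_{\theta,t}$ in $\log\theta_k$ is $w_{k,t}$. Moreover, $\nabla\log f_{\theta,t}(y)=\bar\mu_t-y$ and $\nabla w_{k,t}=w_{k,t}(\mu_{k,t}-\bar\mu_t)$. Hence

$$h_{k,t}:=-\frac{\partial\ell_{\theta,t}}{\partial\log\theta_k}=-\frac{2\operatorname{div}(f_{\theta,t}\nabla w_{k,t})}{f_{\theta,t}},\tag{2.2}$$

or explicitly

$$h_{k,t}(y)=-2w_{k,t}\Big\{\langle\mu_{k,t}-y,\mu_{k,t}-\bar\mu_t\rangle-\sum_jw_{j,t}\|\mu_{j,t}-\bar\mu_t\|^2\Big\}.\tag{2.3}$$

The negative gradient of the loss at one observation has the entries $\psi_{\theta,k}:=T^{-1}\int_0^TQ_th_{k,t}\,dt$, and $\sum_k\psi_{\theta,k}=0$. For $g\in\mathbb R^K$ we write $\psi_{\theta,g}:=\sum_kg_k\psi_{\theta,k}$ and $w_{g,t}:=\sum_kg_kw_{k,t}$. In such subscripts a set stands for its indicator vector.

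The numerator and denominator of $w_{k,t}$ both solve $\partial_tp=\operatorname{div}(\nabla p+yp)$. This gives $(\partial_t+\operatorname{div}\nabla-\langle y,\nabla\rangle)w_{k,t}=-h_{k,t}$, and Itô's formula yields

$$T\psi_{\theta,k}=w_{k,0}-Q_Tw_{k,T}.\tag{2.4}$$

## 3 Main results

### 3.1 Assumptions

The following assumptions are in force throughout.

**Assumption 3.1 (Well-specified model).** The data have density $f_{\theta^0}$, where $\theta^0\in\Theta:=\{\theta\in[\eta,1]^K:\sum_k\theta_k=1\}$ and $0<\eta<1/K$.

**Assumption 3.2 (Distinct components).** For some $\nu>0$, we have $D_{kl}\geqslant\nu$ for all $k\ne l$.

The number $\nu$ may be arbitrarily small, so the components may overlap. For lower bounds we also need $\min_k\theta^0_k\geqslant2\eta$, in which case we call $\theta^0$ *interior*.

Set $r:=e^{-2T}$, and define $b>1$ by $\bar\Phi(b)=1/(8n)$. Then $b\sim\sqrt{2\log n}$ as $n\to\infty$. For $D\geqslant\nu$ put

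$$\varepsilon_D^2:=\frac{V(D,T)}n\,\Phi(z_D),\qquad z_D:=\frac{(1+r)b-2rD}{\sqrt{1-r^2}},\qquad\chi_D:=\frac{1+rD+b}{1+|rD-b|}.$$

For $T=0$ we instead set $\Phi(z_D):=1$ and $\chi_D:=1$. The error will be governed by the *effective separation*

$$a:=e^{-2T}\Delta.$$

### 3.2 The gradient of the loss

Under one component, the posterior weight of another component at distance $2D$ is controlled by

$$\rho_D(u):=\exp\{-2D(D-u)_+\}=1\wedge\frac{\varphi(u-2D)}{\varphi(u)}.$$

We need its noised version and three associated numbers:

$$R_D(u):=\mathbb E\rho_{m_TD}(m_Tu+\sigma_TG),\qquad N_D:=\mathbb E[R_D(G)^2\mathbf 1\{G\leqslant b\}],$$

$$\gamma_D:=2\bar\Phi(m_TD),\qquad\kappa_D:=D^2\wedge T^{-1}.$$

**Lemma 3.3 (Properties of $R_D$).** Let $D\geqslant\nu$ and $\alpha:=rD$.

1. The function $R_D$ is nondecreasing, $\rho_D^r/2\leqslant R_D\leqslant1$, $\log R_D$ is $2\alpha$-Lipschitz, and $\mathbb ER_D(G)=\gamma_D$.
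2. The function $R_D(u)e^{-\alpha u}$ is nondecreasing for $u\leqslant\alpha$ and nonincreasing for $u\geqslant\alpha$.
3. We have $\mathbb ER_D(G)^2\asymp\gamma_D^2V(D,T)$. If $\alpha\leqslant b$, then $N_D\asymp n\gamma_D^2\varepsilon_D^2$.
4. If $D\leqslant\Delta$, then $V(D,T)\leqslant V(\Delta,T)$. If also $a\leqslant b$, then $\varepsilon_D\lesssim\varepsilon_\Delta$ and $\chi_D\leqslant\chi_\Delta$.
5. If $\alpha\leqslant2b$, then $R_D(b)^2\lesssim nN_D$.

Let $\partial^I$ denote any partial derivative in $(\log\theta_1,\dots,\log\theta_K)$ of order between $0$ and $K$.

**Lemma 3.4 (Envelope).** Let $k\neq l$ and $\nu\leqslant D\leqslant D_{kl}$, and define

$$F(\xi)=F^D_{kl}(\xi):=\kappa_D\big(1+\|\xi\|^2/D^2\big)R_D(\langle\xi,e_{kl}\rangle).$$

1. For all $\theta\in[\eta,1]^K$ and $\xi\in\mathbb R^d$, we have $|\partial^I\psi_{\theta,k}(\mu_l+\xi)|\lesssim F(\xi)$.
2. For standard Gaussian $\xi$ and $H:=\{\langle\xi,e_{kl}\rangle\leqslant b\}$,
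$$\mathbb EF\lesssim\kappa_D\gamma_D,\qquad\mathbb EF^2\lesssim\kappa_D^2\mathbb ER_D(G)^2,\qquad\mathbb E[F^2\mathbf 1_H]\lesssim\kappa_D^2N_D.$$
3. If $rD\leqslant b$, then $\mathbb E[F\mathbf 1_{H^c}]\lesssim\kappa_D\chi_D\sqrt{N_D/n}$. If $rD>b$, then $\mathbb E[F\mathbf 1_H]\lesssim\kappa_D\chi_DR_D(b)/n$.

For $K>2$, the curvatures of the loss in different directions can differ by exponentially large factors. A global Lipschitz constant divided by a global curvature would therefore be too large. The next lemma selects a direction in which signal and noise have the same scale. For nonconstant $g\in\mathbb R^K$, put $D(g):=\min\{D_{kl}:g_k\neq g_l\}$. Applying (2.1) to a level set of $g$ shows that $\nu\leqslant D(g)\leqslant\Delta$.

**Lemma 3.5 (Descent direction).** For every $\theta\in\Theta\setminus\{\theta^0\}$ there is a nonconstant $g\in[-2,2]^K$ such that $g_j\geqslant\sum_k\theta_kg_k$ whenever $\theta_j=\eta$, and

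$$\mathbb E\psi_{\theta,g}(X_1)\gtrsim\kappa_{D(g)}\gamma_{D(g)}\|\theta-\theta^0\|.$$

For the lower bounds, fix a set $S$ and indices $k\in S$, $l\notin S$ attaining (2.1).

**Lemma 3.6 (Gradient across the bottleneck).**

1. We have $\mathbb E\psi_{\theta^0,S}(X_1)=0$ and $\mathbb E|\psi_{\theta^0,S}(X_1)|\gtrsim\kappa_\Delta\gamma_\Delta$.
2. There are constants $M$ and $\Delta_0$ with the following property. If $\Delta\geqslant\Delta_0$, $\theta\in\Theta$, and $\xi$ lies in the tube
$$\mathcal T_{kl}:=\{ue_{kl}+v:\ 0\leqslant u\leqslant\Delta-M/\Delta,\ v\perp e_{kl},\ \|v\|\leqslant1\},$$
then $-\psi_{\theta,S}(\mu_l+\xi)\gtrsim\kappa_\Delta R_\Delta(\langle\xi,e_{kl}\rangle)$. By symmetry, $\psi_{\theta,S}(\mu_k+\xi)>0$ for $\xi\in\mathcal T_{lk}$.

### 3.3 The error bounds

**Theorem 3.7 (Upper bounds).** For all $n\geqslant1$ and $T\geqslant0$,

$$\mathbb E\|\hat\theta_T-\theta^0\|^2\lesssim\frac{V(\Delta,T)}n.$$

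If $a\leqslant b$, then also $\mathbb E\|\hat\theta_T-\theta^0\|\lesssim\chi_\Delta\varepsilon_\Delta$.

*Proof.* Write $P_n$ and $P$ for the empirical and population averages over $(J,X)$. For $k\neq l$ set

$$W_{kl}:=\sup_{\theta\in\Theta}\big|(P_n-P)[\mathbf 1\{J=l\}\psi_{\theta,k}(X)]\big|.$$

Suppose that $\theta:=\hat\theta_T\neq\theta^0$, and take $g$ from Lemma 3.5. The vector with entries $\theta_j+s\theta_j(g_j-\sum_k\theta_kg_k)$ lies in $\Theta$ for small $s\geqslant0$. The empirical loss has derivative $-P_n\psi_{\theta,g}$ along this path at $s=0$, so $P_n\psi_{\theta,g}\leqslant0$. Since $\psi_{\theta,g}=\sum_k(g_k-g_l)\psi_{\theta,k}$ for every $l$,

$$\kappa_{D(g)}\gamma_{D(g)}\|\theta-\theta^0\|\lesssim(P-P_n)\psi_{\theta,g}\leqslant4\sum_{k,l:\,g_k\neq g_l}W_{kl}.$$

Consequently,

$$\|\hat\theta_T-\theta^0\|\lesssim\sum_{(k,l,D)}\frac{W_{kl}}{\kappa_D\gamma_D},\tag{3.1}$$

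where $k\neq l$ and $D$ ranges over those half-distances $D_{ij}$ that lie in $[\nu,\Delta\wedge D_{kl}]$. This index set is deterministic and has at most $K^4$ elements.

A smooth function $A$ on the cube $B=[\log\eta,0]^K$ satisfies $\sup_B|A|\lesssim\sum_{I\in\{0,1\}^K}\int_B|\partial^IA|$. This follows from the fundamental theorem of calculus in each coordinate. Apply it to the centered average defining $W_{kl}$. Each $\partial^IA$ is a centered average of i.i.d. variables bounded by a multiple of $F=F_{kl}^D$. Hence

$$\mathbb EW_{kl}^2\lesssim\frac{\mathbb EF^2}n,\qquad\mathbb EW_{kl}\lesssim\Big(\frac{\mathbb E[F^2\mathbf 1_H]}n\Big)^{1/2}+\mathbb E[F\mathbf 1_{H^c}].$$

By Lemmas 3.4 and 3.3(3), the first bound is $\lesssim\kappa_D^2\gamma_D^2V(D,T)/n$. If $a\leqslant b$, the second is $\lesssim\kappa_D\gamma_D\chi_D\varepsilon_D$. Insert these into (3.1) and use Lemma 3.3(4). ∎

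**Theorem 3.8 (Lower bounds).** Let $\theta^0$ be interior. There is a constant $c>0$ such that, for all $n\geqslant1$ and $T\geqslant0$, with probability at least $c$,

$$\|\hat\theta_T-\theta^0\|\geqslant\begin{cases}c\,\varepsilon_\Delta,&\text{if }a\leqslant b,\\c/\chi_\Delta,&\text{if }a>b.\end{cases}$$

*Proof.* We drop the subscript $\Delta$ and use $S,k,l$ from Lemma 3.6. Let $a_0\geqslant\Delta_0\vee(M+2)$ be a constant, to be fixed in Step 5.

**Step 1: Reduction to a ratio of sums.** Let $F_i$ be the sum of $F^\Delta_{jJ_i}(\xi_i)$ over all $j$ on the opposite side of the cut $(S,S^c)$ from $J_i$. Since $\psi_{\theta,S}=-\psi_{\theta,S^c}$, Lemma 3.4 bounds $\psi_{\theta,S}(X_i)$ and its derivatives by a multiple of $F_i$.

If a coordinate of $\hat\theta_T$ equals $\eta$, the error is at least $\eta$. Otherwise $\sum_i\psi_{\hat\theta_T,S}(X_i)=0$. With $\Sigma:=\sum_i\psi_{\theta^0,S}(X_i)$, the mean value theorem therefore gives

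$$\|\hat\theta_T-\theta^0\|\gtrsim1\wedge\frac{|\Sigma|}{\sum_iF_i}.\tag{3.2}$$

By Markov's inequality, for any fixed $p>0$,

$$\sum_iF_i\lesssim_pn\kappa\gamma\quad\text{with probability at least }1-p.\tag{3.3}$$

**Step 2: The case $a\leqslant a_0$.** The prefactor in (1.2) is at least $1$. It is at most $\sqrt2$ if $r\leqslant1/2$, and at most $1+2a$ otherwise. Hence, for all $\Delta$ and $T$,

$$e^{a^2/2}\leqslant V(\Delta,T)\leqslant2(1+a)e^{a^2}.\tag{3.4}$$

For $a\leqslant a_0$ this gives $\mathbb E\Sigma^2\lesssim n\kappa^2\gamma^2$. The Marcinkiewicz–Zygmund inequality and Lemma 3.6(1) give

$$\mathbb E|\Sigma|\gtrsim\mathbb E\Big(\sum_i\psi_{\theta^0,S}(X_i)^2\Big)^{1/2}\geqslant\sqrt n\,\mathbb E|\psi_{\theta^0,S}(X_1)|\gtrsim\sqrt n\,\kappa\gamma.$$

By Paley–Zygmund, (3.2) and (3.3), the error is $\gtrsim n^{-1/2}$ with probability $\gtrsim1$. This suffices, because $\varepsilon\lesssim n^{-1/2}$, and because $a>b$ forces $n\lesssim1$, while $\chi\geqslant1$. From now on assume $a>a_0$, so that $\Delta>a_0$.

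**Step 3: Fluctuations of $\Sigma$ for $a\leqslant2b$.** Take an independent copy of the sample, marked by primes. With $u_i:=\langle\xi_i,e_{kl}\rangle$, put

$$Y_i:=R(u_i)^2\,\mathbf 1\{J_i=l,\ \xi_i\in\mathcal T_{kl},\ u_i\leqslant b\}\,\mathbf 1\{J_i'=k,\ \xi_i'\in\mathcal T_{lk}\}.$$

We claim that $\mathbb EY_i\gtrsim N$. Let $x:=\Delta-M/\Delta$. In $N=\int_{-\infty}^bR^2\varphi$, the contribution of $(-\infty,0]$ is at most a multiple of that of $[0,1]$, by monotonicity. If $b>x$, the contribution of $[x,b]$ is at most $\bar\Phi(x)$. This is at most a multiple of the contribution of $[x-1/\Delta,x]$, where $R\geqslant e^{-2M-2}/2$. So $[0,b\wedge x]$ carries a constant fraction of $N$, which proves the claim.

By Lemma 3.3(5), $Y_i\leqslant R(b)^2\lesssim nN$. Paley–Zygmund thus gives $\sum_iY_i\gtrsim nN$ with probability $\gtrsim1$.

The differences $\delta_i:=\psi_{\theta^0,S}(X_i)-\psi_{\theta^0,S}(X_i')$ are independent and symmetric, and $\delta_i^2\gtrsim\kappa^2Y_i$ by Lemma 3.6(2). Conditionally on their absolute values, $\sum_i\delta_i$ has second moment $\sum_i\delta_i^2$ and fourth moment at most $3(\sum_i\delta_i^2)^2$. Apply Paley–Zygmund again. Since $\sum_i\delta_i=\Sigma-\Sigma'$, there is a constant $c_0>0$ with

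$$\mathbb P\big(|\Sigma|\geqslant c_0\kappa\sqrt{nN}\big)\geqslant c_0.\tag{3.5}$$

**Step 4: Conclusion for $a\leqslant2b$.** Let $a\leqslant b$. By (3.2), (3.3), (3.5) and Lemma 3.3(3), the error is $\gtrsim1\wedge\varepsilon$ with probability $\gtrsim1$. Moreover $\varepsilon\lesssim1$, because $N\leqslant R(b)\gamma\leqslant\gamma^2/\bar\Phi(b)=8n\gamma^2$.

Let $b<a\leqslant2b$. For a large constant $L$, all projections $\langle\xi_i,e_{jJ_i}\rangle$ are at most $b+L/b$, except with probability at most $Ke^{-L}\leqslant c_0/4$. Truncate the terms of $F_i$ at this level. By Lemma 3.4(3) and $R(b+L/b)\leqslant e^{4L}R(b)$, the truncated sum over $i$ has mean $\lesssim\kappa\chi R(b)\lesssim\kappa\chi\sqrt{nN}$. Markov's inequality, (3.2) and (3.5) show that the error is $\gtrsim1/\chi$ with probability at least $c_0/2$.

**Step 5: One observation dominates if $a>2b$.** Let $H_i$ be the event that $\langle\xi_i,e_{jJ_i}\rangle\leqslant b$ for all $j\neq J_i$. Then

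$$\mathbb P(H_i)\geqslant\big(1-K/(8n)\big)\vee\mathbb P(\|Z\|\leqslant1),$$

so $\mathbb P(H_1)^n\gtrsim1$. Since $\chi\leqslant3$, Lemma 3.4(3) gives $n\mathbb E[F_1\mathbf 1_{H_1}]\lesssim\kappa R(b)$. Hence, for a large constant $C$, the event

$$B_i:=\bigcap_{j\neq i}H_j\cap\Big\{\sum_{j\neq i}F_j\leqslant C\kappa R(b)\Big\}$$

has probability $\gtrsim1$. For $L\geqslant1$ define

$$A_i:=\{J_i=l,\ \xi_i\in\mathcal T_{kl},\ b+L/b\leqslant u_i\leqslant b+(L+1)/b\}.$$

If $a_0\geqslant2L+4$, this interval for $u_i$ lies below $a-1\leqslant\Delta-M/\Delta$. Then $\mathbb P(A_i)\gtrsim_L1/n$. The events $A_i$ and $B_i$ are independent, and the events $A_i\cap B_i$ are disjoint. Their union thus has probability $\gtrsim_L1$.

On $A_i$, Lemma 3.3(2) gives $R(u_i)\geqslant e^{aL/b}R(b)\geqslant e^{2L}R(b)$. By Lemma 3.6(2), on $A_i\cap B_i$ we have

$$\sum_j\psi_{\theta,S}(X_j)\leqslant\kappa R(b)(C'-c'e^{2L})\qquad\text{for every }\theta\in\Theta,$$

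where $c',C'>0$ do not depend on $L$ or $a_0$. Choose $L$ to make the right-hand side negative, and then fix $a_0$. The loss then has no stationary point in the relative interior of $\Theta$, so the error is at least $\eta$. ∎

**Remark 3.9 (Sharpness).** The upper and lower bounds on the mean error differ by the factor $\chi_\Delta=1+2(a\wedge b)/(1+|a-b|)$, where for $a>b$ the upper bound is the diameter of $\Theta$. This factor is bounded when $a/b$ stays away from $1$, and it is always $O(\sqrt{\log(2n)})$. For fixed $\epsilon>0$ we obtain three regimes, with constants that also depend on $\epsilon$:

| Regime | Order of $\mathbb E\Vert\hat\theta_T-\theta^0\Vert$ |
|---|---|
| $a\leqslant(1+r)b/2$ | $\sqrt{V(\Delta,T)/n}$ |
| $(1+r)b/2<a\leqslant(1-\epsilon)b$ | $\sqrt{V(\Delta,T)\Phi(z_\Delta)/n}$ |
| $a\geqslant(1+\epsilon)b$ | $1$ |

### 3.4 The role of the horizon

**Corollary 3.10 (Exact error of the SME).** If $\theta^0$ is interior, then for all $n\geqslant1$,

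$$\mathbb E\|\hat\theta_0-\theta^0\|\asymp1\wedge\frac{\Delta^{1/2}e^{\Delta^2/4}}{\sqrt n}.$$

*Proof.* Here $a=\Delta$, $\chi_\Delta=1$ and $V(\Delta,0)\asymp\Delta e^{\Delta^2/2}\asymp1/\bar\Phi(\Delta)$. Thus $V(\Delta,0)/n$ is $\lesssim1$ if $a\leqslant b$, and $\gtrsim1$ otherwise. Apply Theorems 3.7 and 3.8. ∎

**Corollary 3.11 (Optimal horizon).** If $T\geqslant\frac12\log\Delta$, then for all $n\geqslant1$ and $\delta\in(0,1)$,

$$\mathbb P\Big(\|\hat\theta_T-\theta^0\|\leqslant\frac{C(\eta,\nu)}{\sqrt{\delta n}}\Big)\geqslant1-\delta.$$

If $\theta^0$ is interior, then for every $T\geqslant0$,

$$\sup_{n\geqslant1}\sqrt n\,\mathbb E\|\hat\theta_T-\theta^0\|\asymp\sqrt{V(\Delta,T)}.$$

This stays bounded as $\Delta\to\infty$ if and only if $T\geqslant\frac12\log\Delta-O(1)$.

*Proof.* The condition $T\geqslant\frac12\log\Delta$ means $a\leqslant1$. The first claim thus follows from Theorem 3.7, (3.4) and Markov's inequality. For the second, use both theorems and note that $\Phi(z_\Delta)\to1$ as $n\to\infty$. The last claim follows from (3.4). ∎

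**Corollary 3.12 (Threshold for consistency).** Let $n\to\infty$. The means, the horizon and the interior parameter $\theta^0$ may depend on $n$, with $\eta$ and $\nu$ fixed.

1. If $\limsup e^{-2T}\Delta/\sqrt{2\log n}<1$, then $\mathbb E\|\hat\theta_T-\theta^0\|\to0$.
2. If $\liminf e^{-2T}\Delta/\sqrt{2\log n}>1$, then $\liminf\mathbb E\|\hat\theta_T-\theta^0\|>0$.

*Proof.* In both cases $\chi_\Delta$ is bounded, so the second claim follows from Theorem 3.8. For the first, note that $n\gtrsim e^{b^2/2}$. If $2a\leqslant(1+r)b$, then $a^2/(1+r)-b^2/2\leqslant-b(b-a)/2$. Otherwise $\Phi(z_\Delta)\leqslant e^{-z_\Delta^2/2}$, and

$$\frac{a^2}{1+r}-\frac{z_\Delta^2}2-\frac{b^2}2=-\frac{(b-a)^2}{1-r}.$$

Either way, $\varepsilon_\Delta^2\lesssim(1+a)e^{-(b-a)^2/2}\to0$, and Theorem 3.7 applies. ∎

For two components we also identify the limiting variance. The benchmark is $\theta_1^0\theta_2^0$, which is the Cramér–Rao bound when the labels are observed.

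**Proposition 3.13 (Efficiency at the optimal horizon).** Let $K=2$ and fix an interior $\theta^0$. Suppose that $n\to\infty$ and $\Delta\to\infty$ at arbitrary relative speed, and that $T-\frac12\log\Delta\to s\in(-\infty,\infty]$. Then

$$\sqrt n\,(\hat\theta_{T,1}-\theta_1^0)\xrightarrow{d}\mathcal N\big(0,\ \theta_1^0\theta_2^0\exp(e^{-4s})\big).$$

*Proof.* Here $a\to a_*:=e^{-2s}$ and $m_T\to0$. Evaluate the posterior weights at $\theta^0$, and put $\zeta:=\int w_{1,T}w_{2,T}f_{\theta^0,T}$. Let $\{k,l\}=\{1,2\}$. We can write $w_{k,T}(\mu_{l,T}+y)=\omega(\langle y,e_{kl}\rangle)$ with $\omega\asymp\rho_{m_T\Delta}$, and then $\zeta=\theta_l^0\mathbb E\omega(G)\asymp\gamma_\Delta$.

The function $u\mapsto\theta_l^0\varphi(u)\mathbb E\omega(m_Tu+\sigma_TG)/\zeta$ is the density of $m_TY+\sigma_TG$, where $Y$ is independent of $G$ and has density proportional to $\omega\varphi$. Since $\omega(y)\varphi(y)\asymp\varphi(m_T\Delta+|y-m_T\Delta|)$, the variables $Y-m_T\Delta$ are tight. So this density converges pointwise to $\varphi(u-a_*)$.

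With $u=\langle\xi,e_{kl}\rangle$, we also have $w_{k,0}(\mu_l+\xi)/\zeta\lesssim\rho_\Delta(u)/\bar\Phi(\sqrt{a\Delta})\to0$. By (2.4), the function $\tilde\psi_\theta:=T\psi_{\theta,1}/\zeta$ therefore satisfies, for fixed $u$,

$$\tilde\psi_{\theta^0}(\mu_l+\xi)\to(-1)^{l+1}e^{a_*u-a_*^2/2}/\theta_l^0.$$

By Lemmas 3.3(1) and 3.4(1), $\tilde\psi_\theta$ and its first two derivatives are bounded by $Ce^{C\|\xi\|}$, uniformly in $\theta$ and along the sequence.

Put $v:=\theta_1^0\theta_2^0$. Dominated convergence gives $\mathbb E\tilde\psi_{\theta^0}(X_1)^2\to e^{a_*^2}/v$. Differentiating $\int\tilde\psi_\theta f_\theta=0$ along $\theta_2=1-\theta_1$ shows that the expected derivative of $\tilde\psi_\theta(X_1)$ at $\theta^0$ tends to $-1/v$.

By Theorem 3.7 the error is $O_{\mathbb P}(n^{-1/2})$. Hence $\hat\theta_T$ solves $\sum_i\tilde\psi_\theta(X_i)=0$ with probability tending to one. A second-order Taylor expansion and Lyapunov's central limit theorem give the claim. ∎

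**Remark 3.14 (Flatness of the loss).** Let $K=2$ and $T=\frac12\log\Delta$. The noised means are at least $2\sqrt\Delta$ apart at all times $t\leqslant T$. By Proposition 3.7 of LKL, the noised families then have isoperimetric constants at most $2\varphi(\sqrt\Delta)$. The population loss is exponentially flat, since $\gamma_\Delta\leqslant e^{-\Delta/2}$.

The DDSME nevertheless attains the rate $n^{-1/2}$, because the fluctuations of its gradient are equally small. The preceding proof shows that observation $i$ enters with a relative weight close to $e^{au_i-a^2/2}$, where $u_i$ is its displacement towards the other mode. The variance of these weights depends on $e^{-2T}\Delta$, whereas the overlap of the modes depends on $e^{-T}\Delta$.

## 4 Discussion

The DDSME attains a separation-free parametric rate at one quarter of the horizon in (1.1), and no substantially shorter horizon does so. With more than two components, the relevant scale is the bottleneck (2.1). The SME is the case $T=0$ of the same bounds.

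Several points remain open. For $T>0$ and $a/b$ close to $1$, our bounds differ by up to a factor $\sqrt{\log n}$. The constants are independent of $n$, $d$, $\Delta$ and $T$, but their dependence on $\eta$ and $\nu$, and hence on $K$, is not explicit. As in LKL, the means are known and the expectation over the noise is evaluated exactly. At short horizons this expectation is carried by rare noise values, so our results do not cover its approximation by a few Monte Carlo draws.

## A Omitted proofs

### A.1 Proof of Lemma 3.3

Write $R:=R_D$, $m:=m_T$, $\sigma:=\sigma_T$ and $\delta:=mD$.

**1.** The function $\rho_\delta$ is nondecreasing and at most $1$. Its logarithm is $2\delta$-Lipschitz, and $\rho_\delta(mu)=\rho_D(u)^r$. This gives the first three assertions, the lower bound by restricting to $G\geqslant0$. The identity $\rho_\delta(y)\varphi(y)=\varphi(\delta+|y-\delta|)$ gives $\mathbb ER(G)=\mathbb E\rho_\delta(G)=2\bar\Phi(\delta)$.

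**2.** The function $R\varphi/\gamma_D$ is the density of $mY+\sigma G$, where $Y$ is independent of $G$ and has density $\rho_\delta\varphi/\gamma_D$. As $Y$ is symmetric about $\delta$, the function $R\varphi$ is symmetric about $m\delta=\alpha$. So is $R(u)e^{-\alpha u}\propto R(u)\varphi(u)/\varphi(u-\alpha)$. This function is also log-concave, since convolution preserves log-concavity (Prékopa, 1973). The claim follows.

**3.** Let $T>0$ and $\alpha\leqslant b$. We have $N_D=\mathbb E[\rho_\delta(U)\rho_\delta(U')\mathbf 1\{G\leqslant b\}]$, where $U=mG+\sigma G'$ and $U'=mG+\sigma G''$, with independent standard Gaussians $G,G',G''$.

Write $U=\delta+p+q$ and $U'=\delta+p-q$. Then $\delta+p$ and $q$ are independent centered Gaussians with variances $(1+r)/2$ and $(1-r)/2$. Given both, $G$ is Gaussian with mean $2(\alpha+mp)/(1+r)$ and variance $(1-r)/(1+r)$. Also $\rho_\delta(U)\rho_\delta(U')=\exp\{2\delta p-2\delta(|p|\vee|q|)\}$. With $z:=z_D$ and $\lambda:=2m/\sqrt{1-r^2}$, this yields

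$$N_D=\frac{e^{-\delta^2/(1+r)}}{\pi\sqrt{1-r^2}}\iint A(p,q)\exp\Big(-\frac{p^2}{1+r}-\frac{q^2}{1-r}\Big)dp\,dq,$$

where

$$A(p,q):=\exp\Big(\frac{2r\delta p}{1+r}-2\delta(|p|\vee|q|)\Big)\Phi(z-\lambda p).$$

For $p\leqslant0$ we have $A\geqslant\Phi(z)e^{-3\delta(|p|+|q|)}$.

For an upper bound, put $z_-:=(-z)\vee0$. Then $\Phi(z+x)\lesssim\Phi(z)e^{2z_-x}$ for $x\geqslant0$. This is immediate if $z\geqslant-1$. Otherwise it follows from the concavity of $\log\Phi$ and $\varphi(z)/\Phi(z)\leqslant2|z|$. Since $b\geqslant\alpha$, we have $\lambda z_-\leqslant2r\delta/(1+r)$. For either sign of $p$, therefore,

$$A\lesssim\Phi(z)\exp\Big(\frac{2r\delta|p|}{1+r}-2\delta(|p|\vee|q|)\Big)\leqslant\Phi(z)e^{-\delta(|p|+|q|)/2}.$$

Now use $\int_0^\infty e^{-c\delta x-x^2/v^2}dx\asymp_cv/(1+\delta v)$ and $\gamma_D^2\asymp e^{-\delta^2}(1+\delta)^{-2}$. We obtain

$$\frac{N_D}{\gamma_D^2}\asymp\frac{1+\delta}{1+\sigma\delta}\,e^{\alpha^2/(1+r)}\Phi(z)\asymp V(D,T)\Phi(z).$$

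In the last step, $\delta\asymp D$ if $r\geqslant1/2$, and both prefactors have order one otherwise. The same computation without the indicator, and hence without $\Phi$, gives $\mathbb ER(G)^2$. The case $T=0$ follows by letting $T\downarrow0$, since $z\geqslant-\alpha\sigma$.

**4.** The prefactor of $V(D,T)$ is nondecreasing in $D$ because $\sigma\leqslant1$. The claims about $V$ and $\chi$ are then immediate, as is the claim about $\varepsilon$ for $T=0$.

For $T>0$, it suffices to show that $B(\alpha):=\alpha^2/(1+r)+\log\Phi(z)$ can decrease by at most a constant as $\alpha$ increases in $[0,b]$. While $z\geqslant0$, we have $\Phi(z)\in[1/2,1]$. Once $z<0$, the bound $\varphi(z)/\Phi(z)\leqslant1+|z|$ gives

$$B'(\alpha)\geqslant\frac{2(b-\alpha)}{\sigma^2}-\frac2\sigma.$$

The negative part of the right-hand side integrates to at most $1$ over $\alpha\leqslant b$.

**5.** On $[b-1/b,b]$ we have $R\geqslant e^{-4}R(b)$ by part 1. This interval has Gaussian mass at least $\varphi(b)/b\gtrsim1/n$. ∎

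### A.2 Proof of Lemma 3.4

Write $e:=e_{kl}$, $u:=\langle\xi,e\rangle$ and $R:=R_D$.

**1.** Noising $\mu_l+\xi$ up to time $t$ produces $y=\mu_{l,t}+U_t$, where $U_t:=m_t\xi+\sigma_tZ$. At this point,

$$w_{k,t}\leqslant\eta^{-1}\rho_{m_tD_{kl}}(\langle U_t,e\rangle).$$

For $0<x\leqslant x'$, comparing exponents gives $\rho_{x'}(s)\leqslant\rho_x(s)\exp\{-2(x'-(x\vee s))_+^2\}$. Hence

$$w_{k,t}\lesssim\rho_{m_tD}(\langle U_t,e\rangle),\qquad(m_tD_{kl})^2w_{k,t}\lesssim(D^2+\|U_t\|^2)\rho_{m_tD}(\langle U_t,e\rangle).\tag{A.1}$$

The derivative of $w_{i,t}$ in $\log\theta_j$ is $w_{i,t}(\mathbf 1\{i=j\}-w_{j,t})$. So $\partial^I$ of any monomial in the weights is bounded by a constant times that monomial.

If $TD^2\geqslant1$, then (2.4) and (A.1) give $T|\partial^I\psi_{\theta,k}|\lesssim\rho_D(u)+R(u)\lesssim R(u)$, which suffices.

For smaller $T$ we use (2.3). With $z_j:=\mu_{j,t}-y$ and the time index omitted, it reads

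$$h_k=-2w_k\Big\{\|z_k\|^2-\sum_jw_j\big(\langle z_k,z_j\rangle+\|z_j\|^2\big)+\sum_{i,j}w_iw_j\langle z_i,z_j\rangle\Big\}.$$

Thus $|\partial^Ih_k|\lesssim w_k(\|z_k\|^2+\sum_jw_j\|z_j\|^2)$. Since $w_j\leqslant\eta^{-1}\exp\{-(\|z_j\|^2-\|z_k\|^2)_+/2\}$, the last sum is $\lesssim1+\|z_k\|^2$. Using $\|z_k\|\leqslant2m_tD_{kl}+\|U_t\|$ and (A.1), we find for every $t$ that

$$|\partial^Ih_{k,t}(y)|\lesssim(D^2+\|U_t\|^2)\rho_{m_tD}(\langle U_t,e\rangle).\tag{A.2}$$

If $t\leqslant T<D^{-2}$, then $2D\sigma_t\leqslant3$. Therefore

$$\rho_{m_tD}(\langle U_t,e\rangle)\leqslant\rho_D(u)^{m_t^2}e^{3\|Z\|}\leqslant2R(u)e^{3\|Z\|}.$$

Averaging (A.2) over $Z$ and $t$ proves the claim.

**2.** The part of $\xi$ orthogonal to $e$ is independent of $u$ and has bounded moments. It therefore suffices to show, for $p\in\{1,2\}$ and $x\in\{b,\infty\}$, that

$$\int_{-\infty}^x(1+u^2/D^2)^pR^p\varphi\,du\lesssim\int_{-\infty}^xR^p\varphi\,du.$$

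The negative half-line contributes $\lesssim R(0)^p\lesssim\int_0^1R^p\varphi$. On $[0,D]$ the polynomial factor is bounded. If $x>D$, the remainder is $\lesssim\bar\Phi(D)$. Finally,

$$\bar\Phi(D)\lesssim\int_{-\infty}^DR^p\varphi,\tag{A.3}$$

because $R\geqslant e^{-2}/2$ on $[D-1/(1+D),D]$.

**3.** If $b\geqslant D$, then (A.3) gives $\mathbb ER(G)^2\lesssim N_D$. Cauchy–Schwarz and part 2 yield $\mathbb E[F\mathbf 1_{H^c}]\lesssim\kappa_D\sqrt{N_D/n}$.

Let $b<D$. For $s\geqslant0$, put $u=b+s$ if $rD\leqslant b$, and $u=b-s$ otherwise. By Lemma 3.3(2),

$$R(u)\varphi(u)\leqslant R(b)\varphi(b)e^{-|rD-b|s-s^2/2}.$$

Also $1+u^2/D^2\lesssim1+s^2$ and $\varphi(b)\lesssim b/n$. Integrating over $s$ bounds the relevant expectation by a multiple of

$$\frac{\kappa_DR(b)}n\cdot\frac b{1+|rD-b|}.$$

For $T>0$ this proves both claims, the first with the help of Lemma 3.3(5). For $T=0$ we have $R(b-s)=R(b)e^{-2Ds}$. The rate $|rD-b|$ can then be replaced by $2D-b\geqslant b$, which gives the bound with $\chi_D=1$. ∎

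### A.3 Proof of Lemma 3.5

We begin with a geometric fact. Suppose that $\|\mu_j-\mu_k\|\geqslant\|\mu_l-\mu_k\|$, and set $v:=\mu_j-\mu_l$. Then $\langle\mu_k-\mu_l,v\rangle\leqslant\|v\|^2/2$. If $y$ is within distance $L$ of the segment from $\mu_l$ to $(\mu_k+\mu_l)/2$, it follows that

$$\frac{\phi(y-\mu_j)}{\phi(y-\mu_l)}=e^{\langle y-\mu_l,v\rangle-\|v\|^2/2}\leqslant e^{L\|v\|-\|v\|^2/4}\leqslant e^{L^2}.\tag{A.4}$$

The same holds for the means at any time $t$.

**Step 1: A bilinear form.** For $\theta\in\Theta$ and $g,q\in\mathbb R^K$, equation (2.2) and integration by parts give

$$\mathcal E(g,q):=\sum_l\theta_lq_l\,\mathbb E\psi_{\theta,g}(\mu_l+Z)=\frac2T\int_0^T\!\!\int\langle\nabla w_{g,t},\nabla w_{q,t}\rangle f_{\theta,t}\,dy\,dt.\tag{A.5}$$

This vanishes for constant $q$. Let $g\in[-2,2]^K$ be nonconstant and $D:=D(g)$. From $\psi_{\theta,g}=\sum_k(g_k-g_l)\psi_{\theta,k}$ and Lemma 3.4 we obtain

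$$|\mathcal E(g,q)|\leqslant C_1\|q\|_\infty\kappa_D\gamma_D.\tag{A.6}$$

Steps 2 and 3 show that, if distinct values of $g$ differ by at least $\delta>0$, then

$$\mathcal E(g,g)\geqslant c(\delta)\kappa_D\gamma_D\qquad\text{for some }c(\delta)>0.\tag{A.7}$$

**Step 2: A single time.** Consider any configuration of means with $D=D(g)\geqslant\nu/2$. Here means with equal values of $g$ may be arbitrarily close. Omitting the time index, we claim that

$$\int\|\nabla w_g\|^2f_\theta\gtrsim_\delta D\varphi(D).\tag{A.8}$$

Let $k,l$ attain $D(g)$, and choose $L\geqslant1$ with $4\eta^{-1}e^{4-2L}\leqslant\delta/4$.

Suppose first that $D\geqslant L$. Consider $y=\mu_l+se_{kl}+v$ with $|s-D|\leqslant L/D$, $v\perp e_{kl}$ and $\|v\|\leqslant1$. Apply (A.4) with $k$ and $l$ exchanged and with distance $2$. It shows that $\phi(y-\mu_j)\leqslant e^4\phi(y-\mu_k)$ whenever $g_j\neq g_l$.

At $s=D-L/D$ we have $\phi(y-\mu_k)=e^{-2L}\phi(y-\mu_l)$, and so $|w_g-g_l|\leqslant\delta/4$. Symmetrically, $|w_g-g_k|\leqslant\delta/4$ at $s=D+L/D$. By Cauchy–Schwarz, the integral of $|\partial_sw_g|^2$ between these points is at least $\delta^2D/(8L)$. Since $f_\theta\gtrsim_L\varphi(D)$ on this region, integrating over $v$ gives (A.8).

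For $D\in[\nu/2,L]$ we argue by compactness. If (A.8) fails, there is a sequence of admissible $(\mu,\theta,g)$ along which the integral tends to zero. We may fix $K,d,k,l$ and take $\mu_l=0$. Along a subsequence, $\theta$ and $g$ converge, and each mean either converges or escapes to infinity. On the unit ball, $w_g$ then converges in $C^1$ to the corresponding function for the surviving components. That function must equal a constant $c$.

Gaussian densities with distinct means are linearly independent on any open set. Hence, at each limiting location, the $\theta$-weighted average of the $g_j$ equals $c$. Means with different values of $g$ stay at least $\nu$ apart. It follows that $g_k=c=g_l$ in the limit, contradicting $|g_k-g_l|\geqslant\delta$.

**Step 3: Integration over time.** For $T=0$, (A.8) gives (A.7), because $D\varphi(D)\asymp D^2\bar\Phi(D)$. For $T>0$, substitute $x=m_tD$ to obtain

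$$T\mathcal E(g,g)\gtrsim_\delta\bar\Phi\big((m_TD)\vee(\nu/2)\big)-\bar\Phi(D).$$

If $m_TD<\nu/2$, the right-hand side is $\gtrsim1$. Otherwise it is at least

$$\bar\Phi(m_TD)\big(1-e^{-\sigma_T^2D^2/2}\big)\gtrsim\gamma_D(1\wedge TD^2).$$

Both cases give (A.7).

**Step 4: Rounding the error.** Write $\theta_j^0/\theta_j=1+\tau q_j$ with $\tau>0$ and $\|q\|_\infty=1$. Then $\tau\gtrsim\|\theta-\theta^0\|$. Since $\sum_j\theta_jq_j=0$, we have $\min_jq_j\leqslant-\eta$ and $\max_jq_j>0$. Define

$$\delta_0:=1,\qquad\delta_{i+1}:=\frac1{2K}\min\Big\{\delta_i,\ \eta,\ \frac{\eta\,c(\delta_i)}{C_1}\Big\}.$$

The sorted entries of $q$ have $K-1$ consecutive gaps. So for some $i\in\{0,\dots,K-1\}$, no gap lies in $(\delta_{i+1},\delta_i]$. Split the entries into blocks at the gaps exceeding $\delta_i$. Each block has width at most $K\delta_{i+1}\leqslant\eta/2$. The lowest block therefore contains only negative entries, and there are at least two blocks.

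Let $g_j$ be the largest entry in the block of $q_j$, reduced by $K\delta_{i+1}/\eta$ if this block is the lowest. Distinct values of $g$ differ by at least $\delta_i$, and

$$\sum_j\theta_jg_j\leqslant0,\qquad\|g-q\|_\infty\leqslant\frac{K\delta_{i+1}}\eta\leqslant\frac12\wedge\frac{c(\delta_i)}{2C_1}.$$

If $\theta_j=\eta$, then $q_j\geqslant0$ and hence $g_j\geqslant0$, as required. Finally, (A.5)–(A.7) give

$$\mathbb E\psi_{\theta,g}(X_1)=\tau\mathcal E(g,g)+\tau\mathcal E(g,q-g)\geqslant\tfrac12\tau\,c(\delta_i)\kappa_{D(g)}\gamma_{D(g)}.$$

Only finitely many constants $c(\delta_i)$ can occur, which completes the proof. ∎

### A.4 Proof of Lemma 3.6

**1.** Take $\theta=\theta^0$ in (A.5). The mean of $\psi_{\theta^0,S}(X_1)$ is $\mathcal E(\mathbf 1_S,\mathbf 1)=0$. Its mean absolute value is at least $\mathcal E(\mathbf 1_S,\mathbf 1_S)$, and (A.7) applies with $D(\mathbf 1_S)=\Delta$.

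**2.** Put $e:=e_{kl}$, $u:=\langle\xi,e\rangle$ and $x:=\Delta(\Delta-u)\in[M,\Delta^2]$. For $M\geqslant4$, the bound $\|\xi\|^2\leqslant u^2+1$ gives

$$\|\xi\|\leqslant\Delta-\frac x{2\Delta}.\tag{A.9}$$

Let $y_t:=\mu_{l,t}+U_t$, with $U_t$ as in Appendix A.2. Let $\Gamma_t$ be the segment from $\mu_{l,t}$ to $(\mu_{k,t}+\mu_{l,t})/2$. The point $y_t$ is within distance $1+\sigma_t\|Z\|$ of $\Gamma_t$.

Every $j\notin S$ satisfies the hypothesis of (A.4). So, whenever $y_t$ is within distance $L$ of $\Gamma_t$,

$$w_{S,t}(y_t)\gtrsim_L\rho_{m_tD_{jl}}(\langle U_t,e_{jl}\rangle)\qquad\text{for all }j\in S.\tag{A.10}$$

We distinguish two cases, using a large constant $A\geqslant1$.

**Case 1: $T\Delta^2\geqslant A$.** By (2.4), it suffices to prove, at the point $\mu_l+\xi$, that

$$Q_Tw_{S,T}\gtrsim R_\Delta(u)\qquad\text{and}\qquad Q_Tw_{S,T}\geqslant2w_{S,0}.$$

The variable $Y:=\langle U_T,e\rangle$ is Gaussian with mean $m_Tu\in[0,m_T\Delta]$ and variance $\sigma_T^2$, and $R_\Delta(u)=\mathbb E\rho_{m_T\Delta}(Y)$. By monotonicity, the event $\{Y\geqslant m_Tu\}$ contributes at least half of this expectation. Above $m_T\Delta$ the integrand equals one, and

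$$\mathbb P(Y>m_T\Delta+\sigma_T)\lesssim\mathbb P(m_T\Delta\leqslant Y\leqslant m_T\Delta+\sigma_T).$$

So the event $\{0\leqslant Y\leqslant m_T\Delta+\sigma_T\}$ contributes a constant fraction. Intersect it with the independent event that the part of $Z$ orthogonal to $e$ has norm at most one. Then (A.10), with $L=3$ and $j=k$, proves the first inequality.

For the second, let $p:=\max_{j\in S}\rho_{D_{jl}}(\langle\xi,e_{jl}\rangle)$, attained at $j$. Then $w_{S,0}\lesssim p$, and $p\leqslant\rho_\Delta(\|\xi\|)\leqslant e^{-M}$ by (A.9). Applying (A.10) on the event $\{\langle Z,e_{jl}\rangle\geqslant1,\ \|Z\|\leqslant2\}$ gives

$$Q_Tw_{S,T}\gtrsim1\wedge\big(p^re^{2m_T\sigma_T\Delta}\big)\geqslant p\exp\big(M\wedge\{(1-r)M+2m_T\sigma_T\Delta\}\big).$$

If $r\leqslant1/2$, the last exponent is at least $M/2$. If $r>1/2$, then $\sigma_T^2\geqslant T$, and it is at least $M\wedge\sqrt A$. The second inequality thus holds for all sufficiently large $A$ and $M$. We now fix $A$.

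**Case 2: $T\Delta^2<A$.** Fix $t\leqslant T$, and take $\Delta_0$ so large that $m_t\geqslant3/4$. Consider the event $E:=\{\|Z\|\leqslant3\sqrt x\}$. On $E$ we have $\sigma_t\|Z\|\leqslant3\sqrt{2Ax}/\Delta\leqslant3\sqrt{2A}$. For large $M$, (A.9) then gives

$$\|U_t\|\leqslant m_t\Delta-\frac M{4\Delta}.$$

Put $v_j:=\mu_{j,t}-\mu_{l,t}$. On $E$, (A.1) gives $w_{j,t}\|v_j\|^2\lesssim\Delta^2e^{-M/4}$ for $j\in S$. For $j\notin S$, (A.4) gives $w_{j,t}\|v_j\|^2\lesssim_A1$. For large $M$ and $\Delta_0$, therefore,

$$\sum_jw_{j,t}\|v_j\|^2\leqslant(m_t\Delta)^2/16.$$

For $j\in S$ we have $\|v_j\|\geqslant2m_t\Delta$. Hence $\|U_t\|\leqslant\|v_j\|/2$ and $\|\bar\mu_t-\mu_{l,t}\|\leqslant\|v_j\|/8$. The expression in braces in (2.3), for the index $j$, is thus at least

$$\Big(1-\frac12-\frac18-\frac1{16}-\frac1{64}\Big)\|v_j\|^2\geqslant\frac{\|v_j\|^2}4.$$

It follows that $-\sum_{j\in S}h_{j,t}(y_t)\geqslant\Delta^2w_{S,t}(y_t)\geqslant0$ on $E$. If also $\langle Z,e\rangle\geqslant0$, then (A.10) gives $w_{S,t}(y_t)\gtrsim_A\rho_\Delta(u)=e^{-2x}$. These two conditions hold together with probability $\gtrsim1$.

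Outside $E$, (A.2) gives $|h_{j,t}(y_t)|\lesssim\Delta^2(1+\|Z\|^2)$ for $j\in S$. Moreover,

$$\mathbb E[(1+\|Z\|^2)\mathbf 1_{E^c}]\leqslant e^{-3x}\,\mathbb E[(1+\|Z\|^2)e^{\|Z\|^2/3}]\lesssim e^{-M}e^{-2x}.$$

Enlarge $M$ once more and average over $t$. This gives $-\psi_{\theta,S}(\mu_l+\xi)\gtrsim\Delta^2e^{-2x}$. Finally, $\kappa_\Delta\leqslant\Delta^2$, and

$$R_\Delta(u)\leqslant e^{-2rx}\,\mathbb Ee^{2\Delta\sigma_T|G|}\lesssim_Ae^{-2x},$$

because $(1-r)x\leqslant2A$ and $\Delta\sigma_T\leqslant\sqrt{2A}$. This proves the claim. ∎
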